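\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\sign}{sign}

\title{The Generic Fibers of ReLU Residual Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\textbf{Abstract.} We determine when a generic residual network $\R^d\to\R^d$, $d\geq2$, with ReLU or leaky ReLU activation is identifiable up to permuting and rescaling its neurons. The depth, the block widths and the connected open input domain are arbitrary. For leaky ReLU, the network is identifiable if and only if every neuron changes sign on the domain. For ReLU, the same condition is equivalent to finiteness of the fiber, which then consists of explicit regroupings of the neurons into blocks. The competing networks need not be generic and may have any depth, provided that they have no more neurons. We deduce that almost every invertible ReLU residual network, dense or convolutional, is identifiable. We also compute the functional dimension of dense networks at almost every parameter.

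\section{Introduction}

Very deep networks are nearly always residual: they are compositions of blocks $x\mapsto x+g(x)$ \cite{He}. Orhan and Pitkow \cite{OP} proposed that the identity summand helps because it removes ways of changing the weights without changing the function. Dahlgren, Marchetti and Kohn \cite{DMK} recently proved that such symmetries do disappear for polynomial activations. If $\sigma$ is a generic polynomial of degree at least five, a generic composition of blocks $x+\sigma(Wx+b)$ determines its parameters. Polynomials serve there as a model for the activations used in practice, and the proof removes the last block by comparing degrees.

Residual networks (ResNets) were introduced with the ReLU activation, which offers no degrees to compare. The question also changes in nature. A polynomial parametrization has a single generic behavior, whereas a ReLU architecture can be identifiable on one open set of parameters and have continuous hidden symmetries on another \cite{GLMW,GLR}. A full answer has to say which case occurs where. For ReLU networks without skip connections, such answers are known only at small depth \cite{PTS,Ram,GGM}. At arbitrary depth, there are sufficient conditions and constructions of open sets that satisfy them \cite{PL,RK,BBM,GLR,GM}.

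We give a full answer for generic ResNets with the standard blocks $x+V\sigma(Wx+b)$, at every depth (Section~\ref{sec:id}). Continuous hidden symmetries occur exactly when some neuron never changes sign. If all neurons change sign, a leaky ReLU network has no hidden symmetry at all. A ReLU network has at most finitely many, obtained by moving neurons past each other when their active regions are nested or disjoint. Our sufficient conditions for identifiability also hold for convolutional blocks and for the blocks of \cite{DMK}. They can be certified by the activation patterns of finitely many inputs, and they hold automatically for invertible ResNets \cite{iResNet}. In Section~\ref{sec:crit}, we obtain an exact formula for the rank of the parametrization.

The idea of the proof is as follows. If the residual branches were infinitesimal, the network would be shallow to first order, and the order of its blocks would appear at second order. Generic weights, however large, are infinitesimal for a suitable valuation of $\R$. The main step is to show that the weights of every competing network are infinitesimal for the same valuation.

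\section{Preliminaries}
\label{sec:prelim}

We fix an integer $d\geq2$, a nonempty connected open set $\Omega\subseteq\R^d$, and the activation
\[
\sigma(z):=\max\{z,\alpha z\},\qquad 0\leq\alpha<1 .
\]
This is ReLU for $\alpha=0$ and leaky ReLU for $\alpha>0$. We put $K:=\mathbb{Q}(\alpha)$.

\begin{definition}
A \textit{ResNet} $\theta$ with $N$ neurons and $L$ blocks consists of a surjective \textit{block assignment} $\ell:\{1,\ldots,N\}\to\{1,\ldots,L\}$, weights $v_\nu,w_\nu\in\R^d$ and a bias $b_\nu\in\R$ for each neuron $\nu$, and an output bias $c\in\R^d$. Its $l$th \textit{block} is
\[
F_l(y):=y+\sum_{\ell(\nu)=l}\sigma(w_\nu\cdot y+b_\nu)\,v_\nu=y+V_l\,\sigma(W_ly+b_l).
\]
We set $f_0(x):=x$, $f_l:=F_l\circ f_{l-1}$ and $f_\theta:=f_L+c$. The \textit{preactivation} of $\nu$ is $z_\nu:=w_\nu\cdot f_{\ell(\nu)-1}+b_\nu$.
\end{definition}

An output bias in each block would give the same functions, as it can be absorbed into the later biases. We consider three types of networks.
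\begin{itemize}
\item In a \textit{dense} network, all weights and biases are free parameters.
\item In a \textit{one-matrix} network, each block has $d$ neurons and $V_l=I$. With $c=0$, this is the architecture of \cite{DMK}.
\item In a \textit{convolutional} network, $\R^d$ is the space of signals $D\to\R^n$, where $n\geq2$ and $D\subset\mathbb{Z}^2$ is a rectangle containing a translate of a window $\Lambda=\{-a,\ldots,a\}^2$, $a\geq1$. Each block is a union of \textit{channels}. A channel has a free bias, two free filters $\Lambda\to\R^n$, and one neuron for each $p\in D$. The vectors $v_\nu,w_\nu$ of that neuron are the two filters, translated to $p+\Lambda$, extended by zero and restricted to $D$.
\end{itemize}
In the first two types, we regard each neuron as a channel of its own.

\begin{definition}
Two ResNets are \textit{equivalent} if they have the same output bias and, after relabeling the neurons, the same block assignment and
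\[
(\tilde v_\nu,\tilde w_\nu,\tilde b_\nu)=(\lambda_\nu^{-1}v_\nu,\lambda_\nu w_\nu,\lambda_\nu b_\nu),\qquad\lambda_\nu>0 .
\]
A \textit{rival} of $\theta$ is a ResNet $\tilde\theta$ of the same type, of any depth and with at most $N$ neurons, such that $f_{\tilde\theta}=f_\theta$ on $\Omega$. The \textit{fiber} of $\theta$ is the set of its rivals up to equivalence. We call $\theta$ \textit{identifiable} if its fiber is a singleton.
\end{definition}

Thus an identifiable network is minimal within its type, and its function determines its depth and block widths. For one-matrix networks, equivalence is equality. For convolutional networks whose filters have no zero entries, it amounts to permuting and rescaling channels, as one sees at a position $p$ with $p+\Lambda\subseteq D$.

A network is \textit{generic} if its free parameters are algebraically independent over $K$. This excludes a Lebesgue null set that does not depend on $\Omega$. No genericity is ever assumed of a rival.

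\begin{definition}
A neuron $\nu$ \textit{switches} if $z_\nu$ takes both positive and negative values on $\Omega$, and is \textit{stable} otherwise. Distinct neurons $\mu,\nu$ \textit{overlap} if $(z_\mu,z_\nu)$ takes each of the signs $(+,+)$, $(+,-)$, $(-,+)$ on $\Omega$. They \textit{interact} if $w_\mu\cdot v_\nu\neq0$. They are \textit{linked} if they interact and, in case $\alpha=0$, also overlap. A block assignment $\ell'$ is \textit{compatible} with $\theta$ if
\[
\sign\big(\ell'(\mu)-\ell'(\nu)\big)=\sign\big(\ell(\mu)-\ell(\nu)\big)\in\{-1,0,1\}
\]
for all linked pairs.
\end{definition}

In a generic dense or one-matrix network, all pairs interact. In a generic convolutional network, two neurons interact exactly when their windows meet in $D$. In all three cases, interaction is symmetric, it connects the neurons of each block, and every neuron interacts with some neuron of every other block.

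\section{Identifiability}
\label{sec:id}

We state three main results. The first settles the leaky case.

\begin{theorem}\label{thm:leaky}
Let $\alpha>0$. A generic dense or one-matrix ResNet is identifiable if and only if every neuron switches. For generic convolutional ResNets, this condition is sufficient.
\end{theorem}

For ReLU, there is one further kind of symmetry. Let $\alpha=0$, and let $\theta$ be a generic dense network in which every neuron switches. Write $\mu\prec\nu$ if $\mu\neq\nu$ and no point of $\Omega$ satisfies $z_\mu>0>z_\nu$. Suppose that a block $\cA$ is followed directly by a block $\cB$, and that no neuron of $\cA$ overlaps a neuron of $\cB$. To \textit{merge} them is to replace them by the single block $\cA\cup\cB$, with
\begin{equation}\label{eq:merge}
\begin{aligned}
v_\mu'&:=v_\mu+\sum_{\nu\in\cB,\ \mu\prec\nu}(w_\nu\cdot v_\mu)\,v_\nu&&(\mu\in\cA),\\
(w_\nu',b_\nu')&:=(w_\nu,b_\nu)+\sum_{\mu\in\cA,\ \nu\prec\mu}(w_\nu\cdot v_\mu)\,(w_\mu,b_\mu)&&(\nu\in\cB),
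\end{aligned}
\end{equation}
and all other parameters unchanged. To \textit{split} a block is to invert this operation. In a sequence of such moves, overlap and $\prec$ always refer to the original network $\theta$.

Lemma~\ref{lem:moves} shows that these moves reach every compatible assignment $\ell'$, and that the result does not depend on the route. We call it the \textit{regrouping} $\theta[\ell']$. A regrouping is \textit{admissible} if its preactivations have the same signs as those of $\theta$ almost everywhere on $\Omega$. This amounts to $N$ linear inequalities on each activation region of $\theta$.

\begin{theorem}\label{thm:relu}
Let $\alpha=0$. The fiber of a generic dense ResNet $\theta$ is finite if and only if every neuron switches. In that case, it consists exactly of the admissible regroupings $\theta[\ell']$, where $\ell'$ ranges over the compatible block assignments.
\end{theorem}

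Nontrivial admissible regroupings occur on open sets of parameters (Example~\ref{ex:swap}). The third result rules out both stable neurons and regroupings, with no hypothesis on activation patterns.

\begin{theorem}\label{thm:onto}
Let $0\leq\alpha<1$ and $\Omega=\R^d$. A generic dense, one-matrix or convolutional ResNet whose blocks are surjective is identifiable.
\end{theorem}

\begin{corollary}\label{cor:inv}
Let $0\leq\alpha<1$ and $\Omega=\R^d$.
\begin{enumerate}
\item A generic ResNet of any of the three types is identifiable if $f_\theta$ is injective. This holds in particular if $\|V_l\|\,\|W_l\|<1$ for all $l$.
\item Fix $d$, a block width and $\gamma>0$. Draw the parameters of a dense ResNet with $L$ blocks as independent standard Gaussians, and multiply each $V_l$ by $L^{-\gamma}$. The probability that the network is identifiable tends to one as $L\to\infty$.
\end{enumerate}
\end{corollary}

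\begin{proof}
The image of an injective block is open by invariance of domain, and closed as a finite union of polyhedra. So an injective block is bijective. If $f_\theta$ is injective, this applies successively to $F_1,\ldots,F_L$. The norm condition makes each $F_l$ the identity plus a contraction, hence injective. In (2), the network is almost surely generic, and Gaussian tail bounds show that each block violates the norm condition with probability $o(1/L)$.
\end{proof}

The value of $c$ is irrelevant to these results. In particular, the sufficient conditions for identifiability remain valid when $c$ is fixed at zero.

\subsection{Comparison with plain networks}

Call a network without skip connections \textit{plain}. Open sets of identifiable plain ReLU networks were constructed under width restrictions in \cite{PL,GLR}. Grillo and Mont\'ufar \cite{GM} did so whenever the input and hidden widths are at least two, with uniqueness among all parameters of the architecture, including nongeneric ones. The arguments of \cite{GLR,GM} build on Rolnick and Kording \cite{RK}, who read off the weights where the zero sets of neurons in consecutive layers intersect. Like \cite{RK,CJM}, we use the jumps of the Jacobian across these zero sets. In Theorems~\ref{thm:leaky} and~\ref{thm:relu}, however, the zero sets need not intersect or be connected.

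Plain networks have continuous hidden symmetries for several reasons besides stable neurons, such as neurons in consecutive layers that are never active together \cite{GLR}. Even minimal plain networks can have them on an open set \cite{GM}. Theorem~\ref{thm:relu} shows that, generically, skip connections eliminate every such mechanism except stability.

The effect of depth is also reversed. In a plain ReLU network of width $n$ with independent centered Gaussian parameters, each neuron beyond the first layer has only negative incoming weights and a negative bias with probability $2^{-n-1}$. Such a neuron is never active. At fixed width, the probability of identifiability therefore tends to zero with depth, in contrast to Corollary~\ref{cor:inv}.

Finally, Deng, Shen and Xiong \cite{DSX} treat a class of ReLU architectures that includes a different residual block. They prove that every quasianalytic function-preserving map of the whole parameter space is composed of rescalings and permutations. That result does not determine individual fibers, since hidden symmetries may exist on only part of the parameter space.

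\subsection{Proof of the main theorems}

All three results rest on the following theorem.

\begin{theorem}\label{thm:master}
Let $\theta$ be a generic ResNet of any of the three types in which every neuron switches. Then every rival has exactly $N$ neurons, and they can be labeled so that the following hold.
\begin{enumerate}
\item The preactivations $\tilde z_\nu$ and $z_\nu$ have the same sign almost everywhere on $\Omega$.
\item The block assignment $\tilde\ell$ is compatible with $\theta$.
\item Two rivals labeled in this way are equivalent if they have the same block assignment.
\end{enumerate}
In particular, the fiber is finite. It is a singleton if linked pairs connect the neurons within each block and some linked pair joins each two consecutive blocks.
\end{theorem}

Switching and overlap are witnessed by individual inputs, so the last criterion can be certified on a finite data set. We first treat stable neurons and deduce Theorems~\ref{thm:leaky} and~\ref{thm:onto}.

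\begin{lemma}\label{lem:stable}
A generic dense or one-matrix ResNet with a stable neuron has infinitely many inequivalent rivals with the same block assignment.
\end{lemma}

\begin{proof}
Let $\nu$ be stable. Increase $b_\nu$ if $z_\nu\geq0$ on $\Omega$, and decrease it otherwise. On $\Omega$, this adds a constant vector $\tau$ to $f_{\ell(\nu)}$. Replace $b_\mu$ by $b_\mu-w_\mu\cdot\tau$ in all later blocks, and $c$ by $c-\tau$. The function is unchanged on $\Omega$, while $b_\nu/\|w_\nu\|$ takes infinitely many values.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:leaky}]
For $\alpha>0$, all interacting pairs are linked, so the criterion in Theorem~\ref{thm:master} holds. The converse is Lemma~\ref{lem:stable}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:onto}]
Each $f_{l-1}$ is onto, so we may test signs at arbitrary inputs $y$ of block $l$. The vectors $w_\nu$ are nonzero and pairwise nonproportional (Lemma~\ref{lem:indep}). Hence every neuron switches, and any two neurons of one block overlap. It remains to link blocks $l$ and $l+1$.

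Fix $\nu$ in block $l+1$ and put $u(y):=w_\nu\cdot F_l(y)+b_\nu$. Consider the hyperplanes $H_\mu:=\{w_\mu\cdot y+b_\mu=0\}$ of those neurons in block $l$ that interact with $\nu$. There is at least one, and $u$ is affine on each cell of their arrangement. Since $F_l$ is onto, $u$ has a zero in some closed full-dimensional cell $P$. The gradient of $u|_P$ is nonzero and proportional to no $w_\mu$ (Lemma~\ref{lem:simple}). Thus the zero set of the affine extension of $u|_P$ is a hyperplane that meets both $P$ and every $H_\mu$. It must meet the boundary of $P$. Therefore $u$ vanishes at a point of some $H_\mu$.

Suppose that $u$ does not take both signs on this $H_\mu$. Then $-b_\nu$ is the maximum or minimum of $w_\nu\cdot F_l$ on $H_\mu$. It is thus the value of a linear program over the field generated by $K$ and the parameters other than $b_\nu$, and so lies in that field. This contradicts genericity. Hence $u$ takes both signs on $H_\mu$. Moving slightly off $H_\mu$ to either side shows that $\mu$ and $\nu$ overlap, and Theorem~\ref{thm:master} applies.
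\end{proof}

To prove Theorem~\ref{thm:master}, we write the affine pieces of a network as matrix products. Put $\bar x:=(x^\top,1)^\top$ and, for $s\in K^N$,
\[
X_\nu:=\begin{pmatrix}v_\nu\\0\end{pmatrix}\begin{pmatrix}w_\nu^\top&b_\nu\end{pmatrix},\qquad
B_l(s):=I+\sum_{\ell(\nu)=l}s_\nu X_\nu,\qquad
A_l(s):=B_l(s)\cdots B_1(s).
\]
Set $A_0:=I$, $A:=A_L$ and $z_\nu^s(x):=(w_\nu^\top,b_\nu)\,A_{\ell(\nu)-1}(s)\,\bar x$. We write $M^\circ$ for the upper left $d\times d$ block of a matrix $M$. This operation is multiplicative on all matrices that occur here.

The \textit{pattern} at $x$ is the vector $s\in\{\alpha,1\}^N$ with $s_\nu=1$ exactly when $z_\nu(x)>0$. For this $s$, we have
\[
z_\nu(x)=z_\nu^s(x),\qquad \overline{f_\theta(x)}=T_c\,A(s)\,\bar x,
\]
where $T_c$ is the matrix of translation by $c$. If two patterns $s,s'$ differ exactly at a neuron $\nu$ of block $l$, then
\begin{equation}\label{eq:jump}
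\begin{gathered}
T_cA(s')-T_cA(s)=A(s')-A(s)=\pm(1-\alpha)J_\nu,\\
J_\nu:=B_L(s)\cdots B_{l+1}(s)\,X_\nu\,A_{l-1}(s).
\end{gathered}
\end{equation}

From now on, $\theta$ is generic, so we may treat its parameters as indeterminates over $K$.

\begin{lemma}\label{lem:indep}
The vectors $w_\nu$ are nonzero and pairwise nonproportional. The matrices $X_\nu^\circ$ are linearly independent over $K$. So are the products $X_\mu^\circ X_\nu^\circ$, indexed by ordered pairs of interacting neurons.
\end{lemma}

\begin{proof}
The vectors $w_\nu$ from any one or two channels are linearly independent over $\R$, and so are the vectors $v_\nu$ from one channel. For the first two types, this is clear from $d\geq2$. For convolutions, it suffices to exhibit one choice of filters. Take filters supported at the center of $\Lambda$, with values $e_1,e_2\in\R^n$.

A $K$-linear relation among the matrices is a polynomial identity. It therefore splits according to the degrees in the $w$-parameters of the individual channels. For the matrices $X_\nu^\circ=v_\nu w_\nu^\top$, each component involves a single channel and is trivial. For the products $(w_\mu\cdot v_\nu)v_\mu w_\nu^\top$, each component involves one unordered pair of channels, possibly equal. If the coefficients are $r_{\mu\nu}$, independence of the $w_\nu$ gives $\sum_\mu r_{\mu\nu}(w_\mu\cdot v_\nu)v_\mu=0$ for each $\nu$. Here $\mu$ runs through a single channel, so all $r_{\mu\nu}$ vanish.
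\end{proof}

Give degree one to the parameters occurring in the $w_\nu$ and $b_\nu$, and degree zero to the others. Each entry of $X_\nu$ is then homogeneous of degree one. For a nonzero polynomial $p\in K[\theta]$, let $\ord p$ be the lowest degree of its terms, and put $\ord0:=\infty$. This defines a valuation of $K(\theta)$.

By Chevalley's theorem \cite[Sec.~3.1]{EP}, a valuation extends to any larger field, with values in a possibly larger ordered abelian group. We fix an extension to $\R$, a device familiar from \cite{Monsky}. Thus
\[
\ord(xy)=\ord x+\ord y,\qquad \ord(x+y)\geq\min\{\ord x,\ord y\}
\]
for all real $x,y$, and $\ord$ vanishes on $K\setminus\{0\}$.

We write $M=O(\eps^j)$ if all entries of $M$ have $\ord\geq j$. Here $\eps$ is only a symbol, and nothing is asserted about Euclidean size. These terms obey the usual rules for sums and products. By Cramer's rule, the matrices $I+O(\eps)$ form a group $\Gamma$. A homogeneous polynomial of degree $j$ in $K[\theta]$ is $O(\eps^{j+1})$ only if it is zero.

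\begin{definition}
A ResNet is \textit{simple} if all $v_\nu$ are nonzero and, for every $s\in\{\alpha,1\}^N$, the matrices $B_l(s)$ are invertible and the gradients $\nabla z_\nu^s$ are nonzero and pairwise nonproportional.
\end{definition}

\begin{lemma}\label{lem:simple}
The weights of $\theta$, with any block assignment, form a simple network.
\end{lemma}

\begin{proof}
We have $B_l(s)\in\Gamma$ and $\nabla z_\nu^s=w_\nu+O(\eps^2)$. Now use Lemma~\ref{lem:indep}.
\end{proof}

Given finitely many simple networks, remove from $\Omega$ all their hyperplanes $\{z_\nu^s=0\}$, $s\in\{\alpha,1\}^N$. The components of the remainder are the \textit{chambers}. No preactivation vanishes on a chamber $R$, so each network has a constant pattern $s(R)$ there. Let $S$ be the set of these patterns for $\theta$.

Two chambers are \textit{adjacent} if they lie on the two sides of a point of $\Omega$ that belongs to exactly one of the hyperplanes. Any two chambers are joined by a chain of adjacent ones, because removing finitely many affine subspaces of codimension two does not disconnect $\Omega$.

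Between adjacent chambers, the pattern of a simple network changes at no more than one neuron. Indeed, if $s_\nu$ changes, then $z_\nu^s$ vanishes on the separating hyperplane, and two such functions would be proportional. If $s_\nu$ does change, we call the pair of chambers a \textit{wall} of $\nu$. The affine piece of the network then changes too, since $J_\nu\neq0$. A neuron switches if and only if it has a wall.

Until the end of this subsection, assume that every neuron of $\theta$ switches, and let $\tilde\theta$ be a rival. A dimension count excludes degenerate rivals.

\begin{lemma}\label{lem:rival}
The rival has $N$ neurons and is simple.
\end{lemma}

\begin{proof}
Add channels, or blocks in the one-matrix case, with $w_\nu=0$ and $b_\nu=0$ until the rival has $N$ neurons. The substitution $\theta\mapsto\tilde\theta$ then induces a surjection
\[
\pi:K[X]\to K[\tilde X]
\]
between the domains generated by the entries of the $X_\nu$ and of the $\tilde X_\nu$.

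Choose a wall for each neuron of $\theta$. The resulting matrices $J_\nu$ equal $X_\nu$ plus terms of degree at least two. Choose a transcendence basis of $K(X)$ among the entries of the $X_\nu$. The corresponding entries of the $J_\nu$ are algebraically independent, because the lowest homogeneous part of a relation among them would be a relation among the basis elements.

Every affine piece of $f_\theta$ on $\Omega$ equals $T_{\tilde c}\tilde A(s)$ for some $s\in\{\alpha,1\}^N$. By \eqref{eq:jump}, the entries of the $J_\nu$ therefore lie in $K[\tilde X]$. Hence $\trdeg_KK(\tilde X)\geq\trdeg_KK(X)$. The quotient of a finitely generated domain by a nonzero prime ideal has smaller transcendence degree, so $\pi$ is an isomorphism. In particular, no $\tilde X_\nu$ vanishes, and no neurons were added.

Since $(X_\nu A_{\ell(\nu)-1}(s))^\circ=v_\nu(\nabla z_\nu^s)^\top$, simplicity is a condition on the ranks of matrices with entries in $K[X]$. It holds for $X$ with the assignment $\tilde\ell$ by Lemma~\ref{lem:simple}, and $\pi$ transfers it to the rival.
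\end{proof}

We may now use chambers common to both networks. The next lemma is the central step.

\begin{lemma}\label{lem:small}
After relabeling the neurons of the rival, $\tilde X_\nu=X_\nu+O(\eps^2)$ for all $\nu$, and $\tilde s(R)=s(R)$ for all chambers $R$.
\end{lemma}

\begin{proof}
Fix a chamber $R_0$, with patterns $s^0$ and $\tilde s^0$. As the two functions agree,
\begin{equation}\label{eq:G}
\begin{aligned}
G(R)&:=\tilde A(\tilde s^0)^{-1}\tilde A(\tilde s(R))=A(s^0)^{-1}A(s(R))\\
&=I+\sum_\nu\big(s_\nu(R)-s_\nu^0\big)X_\nu+O(\eps^2)
\end{aligned}
\end{equation}
belongs to $\Gamma$. Put $P_l:=\tilde A_l(\tilde s^0)$, and $Y_\nu:=P_l^{-1}\tilde X_\nu P_{l-1}$ when $\tilde\ell(\nu)=l$. Define
\begin{equation}\label{eq:C}
C_l(s):=P_l^{-1}\tilde B_l(s)P_{l-1}=I+\sum_{\tilde\ell(\nu)=l}(s_\nu-\tilde s_\nu^0)Y_\nu .
\end{equation}
Then $C_l(s)\cdots C_1(s)=P_l^{-1}\tilde A_l(s)$. Writing $C_l(R)$ for $C_l(\tilde s(R))$, we obtain $G(R)=C_L(R)\cdots C_1(R)$, where $L$ is the depth of the rival for the rest of this proof.

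We claim that $C_l(R)\in\Gamma$ for all $l$ and $R$, and use induction on $l$. Let $R,R'$ be adjacent with $C_l(R)\neq C_l(R')$. The pattern of the rival then changes at a neuron of block $l$ and nowhere else, so all other factors of $G$ stay the same. With $Q:=C_{l-1}(R)\cdots C_1(R)\in\Gamma$, this gives
\[
C_l(R)^{-1}C_l(R')=Q\,G(R)^{-1}G(R')\,Q^{-1}\in\Gamma .
\]
Since $C_l(R_0)=I$, the claim follows along chains of adjacent chambers.

Take a wall of a neuron $\nu$ of $\theta$. The function changes its affine piece there, so it is also a wall of a neuron $\tilde\nu$ of the rival. Subtracting \eqref{eq:C} on its two sides gives $Y_{\tilde\nu}=O(\eps)$. The jump of $G$ is therefore $\pm(1-\alpha)Y_{\tilde\nu}+O(\eps^2)$. Comparison with \eqref{eq:G} yields
\[
Y_{\tilde\nu}=\eta_\nu X_\nu+O(\eps^2),\qquad\eta_\nu=\pm1 .
\]
Choose one wall for each $\nu$. By Lemma~\ref{lem:indep}, $X_\mu\pm X_\nu$ is not $O(\eps^2)$ for $\mu\neq\nu$. Thus $\nu\mapsto\tilde\nu$ is injective, hence bijective, and we relabel to make it the identity.

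Now all $Y_\nu$ are $O(\eps)$. Since $\tilde A_l(0)=I$, we get $P_l^{-1}=C_l(0)\cdots C_1(0)\in\Gamma$. It follows that $\tilde X_\nu=\eta_\nu X_\nu+O(\eps^2)$. Finally, $A(s(R))^\circ=\tilde A(\tilde s(R))^\circ$ gives
\[
\sum_\nu\big(s_\nu(R)-\eta_\nu\tilde s_\nu(R)\big)X_\nu^\circ=O(\eps^2).
\]
By Lemma~\ref{lem:indep}, $s_\nu(R)=\eta_\nu\tilde s_\nu(R)$ on every chamber. Patterns are nonnegative and $s_\nu(R)=1$ for some $R$, so $\eta_\nu=1$.
\end{proof}

The order of the neurons is visible in the terms of degree two.

\begin{lemma}\label{lem:order}
With this labeling, $\tilde\ell$ is compatible with $\theta$.
\end{lemma}

\begin{proof}
Put $a_{\mu\nu}:=\mathbf{1}_{\ell(\mu)>\ell(\nu)}-\mathbf{1}_{\tilde\ell(\mu)>\tilde\ell(\nu)}$. For $s\in S$, expanding $A(s)^\circ=\tilde A(s)^\circ$ gives
\[
\sum_\nu s_\nu(\tilde X_\nu^\circ-X_\nu^\circ)=\sum_{\mu\neq\nu}a_{\mu\nu}s_\mu s_\nu X_\mu^\circ X_\nu^\circ+O(\eps^3).
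\]
Let $\sum_{s\in S}r_s\,s=0$ be a $K$-linear relation among the patterns. Summing the displayed identities with coefficients $r_s$ cancels the left side. The quadratic term on the right is then $O(\eps^3)$, hence zero. By Lemma~\ref{lem:indep}, $a_{\mu\nu}\sum_sr_ss_\mu s_\nu=0$ for all interacting pairs.

Suppose that an interacting pair changes its relative order, say with $a_{\mu\nu}\neq0$. By duality, the function $s\mapsto s_\mu s_\nu$ on $S$ is a linear combination of the coordinate functions. Crossing a wall of any third neuron shows that its coefficient is zero. Thus
\[
s_\mu s_\nu=p\,s_\mu+q\,s_\nu\qquad(s\in S).
\]
Crossing a wall of $\mu$ shows that $p$ is the value of $s_\nu$ there, so $p\in\{\alpha,1\}$. Likewise $q\in\{\alpha,1\}$. Evaluating on one side of a wall of $\mu$ now gives $pq=0$. Hence $\alpha=0$, and $s_\mu s_\nu$ equals one of the functions $0$, $s_\mu$, $s_\nu$ on $S$. The two neurons do not overlap, so they are not linked.
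\end{proof}

\begin{lemma}\label{lem:unique}
Fix a block assignment and a wall for each neuron of $\theta$, and regard the matrices $J_\nu$ of \eqref{eq:jump} as functions of the tuple $X$. If $X',X''=O(\eps)$ and $J_\nu(X')=J_\nu(X'')$ for all $\nu$, then $X'=X''$.
\end{lemma}

\begin{proof}
Otherwise, let $m$ be the least valuation of an entry of $X'-X''$. The entries of $J_\nu(X)-X_\nu$ are $K$-linear combinations of monomials of degree at least two in the entries of $X$. By telescoping, the difference of such a monomial at $X'$ and $X''$ has valuation at least $m+1$. The hypothesis then gives $m\geq m+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:master}]
Lemmas~\ref{lem:rival}--\ref{lem:order} give the number of neurons, (1) and (2). Two rivals with the same assignment have the same patterns and jumps, hence the same matrices $X_\nu$ by Lemma~\ref{lem:unique}. Their weights therefore differ by nonzero scalars $\lambda_\nu$, and so do their preactivations on every chamber. By (1), $\lambda_\nu>0$. Equality of the functions determines the output bias, which proves (3).

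There are finitely many block assignments, so the fiber is finite. Under the last hypothesis, a compatible assignment is constant on each block and strictly increases from each block to the next. It thus equals $\ell$, and (3) applies to $\tilde\theta$ and $\theta$.
\end{proof}

\subsection{Proof of the ReLU theorem}

Let $\alpha=0$, and let $\theta$ be a generic dense network in which every neuron switches. For distinct neurons, $\mu\prec\nu$ means that $s_\mu\leq s_\nu$ on $S$. This is a strict partial order, because each neuron changes alone at some wall. If $\mu$ and $\nu$ do not overlap, exactly one of the following holds: $\mu\prec\nu$, $\nu\prec\mu$, or $s_\mu s_\nu=0$ on $S$.

\begin{lemma}\label{lem:moves}
Every compatible assignment $\ell'$ is reached from $\ell$ by merges and splits. The resulting network $\theta'$ is independent of the route, and has the following properties.
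\begin{enumerate}
\item[(a)] $X_\nu'=X_\nu+O(\eps^2)$ for all $\nu$.
\item[(b)] $A'(s)=A(s)$ for all $s\in S$.
\item[(c)] $(z_\nu')^s=z_\nu^s$ if $s$ is the pattern on either side of a wall of $\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that each move is defined and preserves (a)--(c). In terms of the matrices before and after a merge, \eqref{eq:merge} reads
\[
X_\mu'=\Big(I+\sum_{\nu\in\cB,\ \mu\prec\nu}X_\nu\Big)X_\mu,\qquad
X_\nu'=X_\nu\Big(I+\sum_{\mu\in\cA,\ \nu\prec\mu}X_\mu\Big).
\]
To split, solve \eqref{eq:merge} for the unprimed weights, starting at the maximal elements of $\prec$. Each step is a linear system whose matrix is already known and of the form $I+O(\eps)$. So the solution exists and is unique, and both moves preserve (a).

For $s\in S$, $\mu\in\cA$ and $\nu\in\cB$, the product $s_\mu s_\nu$ equals $s_\mu$ if $\mu\prec\nu$, equals $s_\nu$ if $\nu\prec\mu$, and vanishes otherwise. Therefore
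\[
\Big(I+\sum_{\nu\in\cB}s_\nu X_\nu\Big)\Big(I+\sum_{\mu\in\cA}s_\mu X_\mu\Big)=I+\sum_{\kappa\in\cA\cup\cB}s_\kappa X_\kappa' .
\]
This proves (b), and also (c) for neurons outside $\cB$. At a wall of $\nu\in\cB$, a neuron $\mu\in\cA$ has $s_\mu=1$ exactly when $\nu\prec\mu$. The second line of \eqref{eq:merge} then gives (c) for $\nu$.

To reach $\ell'$, order the neurons by the values of $(1-t)\ell+t\ell'$ as $t$ runs from $0$ to $1$. The ordered partition into level sets changes at finitely many values of $t$. There, consecutive parts merge or a part splits into consecutive parts, which can be done two parts at a time. By compatibility, the relative order of an overlapping pair is the same for all $t$. So no such pair is ever joined or separated, and all these moves are allowed.

Finally, (a), (b) and Lemma~\ref{lem:unique} determine $X'$. Then (c) determines each $(w_\nu',b_\nu')$, and hence each $v_\nu'$.
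\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
The finiteness criterion follows from Theorem~\ref{thm:master} and Lemma~\ref{lem:stable}. Suppose that every neuron switches. By (b), an admissible regrouping agrees with $f_\theta$ almost everywhere on $\Omega$, hence everywhere by continuity.

Conversely, label a rival $\tilde\theta$ as in Lemma~\ref{lem:small}. Its assignment is compatible, so $\theta':=\theta[\tilde\ell]$ is defined. By (a), (b) and Lemma~\ref{lem:unique}, $\tilde X=X'$. The weights of the two networks thus differ by nonzero scalars $\lambda_\nu$, with $\tilde z_\nu^s=\lambda_\nu(z_\nu')^s$. Next to a wall of $\nu$, (c) gives $\tilde z_\nu=\lambda_\nu z_\nu$, and equality of the patterns forces $\lambda_\nu>0$. Also $\tilde c=c$ by (b). So $\theta'$ is equivalent to $\tilde\theta$. In particular, it has the patterns of $\theta$ and is admissible.
\end{proof}

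\subsection{Examples of larger fibers}

Both obstructions to identifiability occur on open sets. We take $\alpha=0$.

\begin{example}\label{ex:swap}
Let $\Omega=(0,3)^d$, and consider blocks that read and change only the first coordinate $t$. The three networks
\begin{gather*}
\big(t+\sigma(t-3)\big)\circ\big(t+\sigma(t-1)\big),\qquad t+\sigma(t-1)+\sigma(2t-4),\\
\big(t+\sigma(t-1)\big)\circ\big(t+\tfrac12\sigma(2t-4)\big)
\end{gather*}
all equal $t$, $2t-1$ and $4t-5$ on the three unit intervals. The second arises from the first by a merge, and the third by splitting in the opposite order. Both regroupings stay admissible when the first network is slightly perturbed among dense networks. Indeed, each sign condition either follows from Lemma~\ref{lem:moves}(c) or holds strictly on the closure of its region. By Theorem~\ref{thm:relu}, a generic perturbation has a fiber of exactly three elements.
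\end{example}

\begin{example}
Let $\Omega=\R^d$. The block $x+\sigma(-2x)$ takes the absolute value of each coordinate. A neuron in the next block with $w=(-1,\ldots,-1)$ and $b=-1$ has preactivation $-\|x\|_1-1$. It remains stable under small perturbations of all parameters. Thus surjectivity cannot be dropped from Theorem~\ref{thm:onto}.
\end{example}

\section{Criticality}
\label{sec:crit}

The \textit{functional dimension} at a generic $\theta$ is the dimension of the span of the derivatives of $f_\theta$ with respect to the parameters, viewed as functions on the chambers \cite{GLMW}. It plays the role of the rank of the differential. For dense networks, the rescalings bound it by $2dN+d$, and we call $\theta$ \textit{critical} if it is smaller.

\begin{theorem}\label{thm:dim}
Let $\theta$ be a generic dense ResNet with $m$ switching neurons. Let $r$ be the number of stable neurons with $s_\nu\neq0$, and put $\rho:=\min\{r,d\}$. The functional dimension at $\theta$ is
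\[
2dm+\rho(2d-\rho)+d .
\]
In particular, $\theta$ is critical if and only if it has a stable neuron.
\end{theorem}

\begin{proof}
At a point of a chamber, the pattern is locally constant in the parameters. The functional dimension is therefore the rank of the polynomial map $\theta\mapsto(T_cA(s))_{s\in S}$. By the Jacobian criterion, this is the transcendence degree over $K$ of the field generated by its entries. Fix $s^0\in S$.

For the lower bound, choose a wall of each switching neuron. The field contains the entries of the resulting $J_\nu$ and of
\[
A(s^0)^\circ-I-\sum_{\nu\text{ switching}}s_\nu^0J_\nu^\circ .
\]
These matrices have no terms of degree zero. Their parts of degree one are $X_\nu$ and $\sum_{\nu\text{ stable}}s_\nu^0v_\nu w_\nu^\top$, which involve disjoint sets of parameters. Each $X_\nu$ has $2d$ algebraically independent entries. The sum is a generic $d\times d$ matrix of rank $\rho$, and has $\rho(2d-\rho)$. As in Lemma~\ref{lem:rival}, adding terms of higher degree preserves independence. None of these entries involves $c$, so the translation part of $T_cA(s^0)$ contributes $d$ more.

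For the upper bound, apply the construction \eqref{eq:C} to $\theta$ itself. For $s\in S$, the product $C_L(s)\cdots C_1(s)=A(s^0)^{-1}A(s)$ involves only the $Y_\nu$ of switching neurons. Each has rank one and a zero last row, so together they contribute at most $2dm$. The translation part of $T_cA(s^0)$ contributes at most $d$. The inverse of its linear part is $(C_L(0)\cdots C_1(0))^\circ$. Deleting the $r$ nonzero terms of stable neurons changes this product by a matrix of rank at most $\rho$, and leaves a polynomial in the $Y_\nu$ already counted. So the linear part contributes at most $\rho(2d-\rho)$.

The last assertion follows because $\rho(2d-\rho)<2d(N-m)$ whenever $m<N$.
\end{proof}

\begin{remark}
By a standard argument, our results also apply during training. A gradient descent step for the squared loss on finite data is given piecewise by finitely many polynomial maps. For all but finitely many step sizes, none of their Jacobian determinants vanishes identically, so preimages of null sets are null. If the initialization has a density, then almost surely every iterate is generic.
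\end{remark}

\section{Conclusion}

For generic dense ResNets with ReLU or leaky ReLU activation, stable neurons are the only source of continuous hidden symmetries. In their absence, the function determines the active region of every neuron. It determines the whole network up to equivalence for leaky ReLU, and up to equivalence and admissible regrouping for ReLU.

As in \cite{DMK}, the input and output have the dimension of the residual stream, and Lemma~\ref{lem:small} uses this. Embeddings, readouts and input-dependent normalization are not covered. A trainable linear readout in fact creates new symmetries: since $\sigma(z)=\sigma(-z)+(1+\alpha)z$, one can reverse a neuron and pass the resulting affine map through the later blocks into the readout. It remains to describe the fibers in that setting, as well as the infinite fibers of networks with stable neurons.

\section*{Provenance statement}

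The proofs and the text were produced by Claude, an AI system. They have not been independently refereed.

\end{document}
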